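# Reading the Diagonal: A Short Proof of the Nyström Guarantee for Modular Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models can be compressed without retraining by deleting hidden neurons and refitting the next weight matrix. MoDeGPT (Lin et al., 2025) justifies this procedure by bounding its reconstruction error by a Nyström error, which is then controlled through ridge leverage scores. The known proof uses matrix square roots, an external spectral sampling theorem, and several norm conversions. We give a self-contained proof that examines only the diagonal of the Nyström residual. Each diagonal entry is either zero or at least the smallest eigenvalue of the activation correlation matrix, which proves the main theorem. Each entry is also bounded above in terms of its own leverage score, which proves the accompanying error estimate. The argument lowers the factor $d^2$ in that estimate to $d-k$, where $k$ of $d$ neurons are kept. It also gives a tight bound with no factor for dimension or conditioning.

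## 1 Introduction

Structured compression removes whole rows and columns from the weights of a Transformer. MoDeGPT (Lin et al., 2025) compresses pairs of consecutive matrices and relates each type of pair to a classical decomposition. Its main theorem, Theorem 1, concerns the MLP block and bounds the reconstruction error by a Nyström approximation error. Its Proposition 1 completes the guarantee by estimating that error for the neurons the algorithm keeps.

The proof of this guarantee is indirect. It rewrites the objective using the square root of the correlation matrix, differentiates, and factors out an inverse square root. It then imports a spectral approximation theorem (McCurdy, 2018), compresses the resulting inequality by a projector, reorders a matrix product, and passes from the spectral norm to the Frobenius norm. The last step loses a factor of the dimension.

We replace these steps with two bounds on a single number. Let $C$ be the activation correlation matrix, $R$ its Nyström residual, and $s_j$ the $\lambda$-ridge leverage score of neuron $j$. A kept neuron has $R_{jj}=0$, and a discarded neuron has

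$$
\frac1{\|C^{-1}\|_2}\;\le\;R_{jj}\;\le\;s_j\,(\operatorname{Tr}R+\lambda).
$$

Each inequality takes one line to prove, and summing over $j$ gives the whole guarantee. Our contributions are as follows.

- We deduce Theorem 1 of Lin et al. from the left inequality, in a stronger form that omits all off-diagonal entries of $R$. We also prove the different bound printed when that theorem is restated in their appendix.
- We deduce their Proposition 1 from the right inequality, with $d-k$ in place of $d^2$ and with no sampling theorem. Its original proof uses two conditions missing from its statement, and we show that the statement is false if either is dropped.
- As a side result, we give short proofs of their two key-query bounds, which avoid two faulty steps in the original arguments.

## 2 Background and Related Work

We first identify the sources of our ingredients, then fix notation for the modules and the matrix approximations.

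### 2.1 Related Works

**Pruning.** Selecting neurons and refitting the next layer by least squares predates MoDeGPT; see Suzuki et al. (2018) and El Halabi et al. (2022). Zhang and Yang (2026) express the error of an affine refit as a weighted trace of a Schur complement, and our starting identity is the linear form of the same fact. Later methods build on MoDeGPT (Odema and Song, 2026), but we know of no other proof of its guarantee.

**Low-rank matrix approximation.** The description of a Schur complement as a minimum, equation (6) below, is classical (Krein, 1947; Anderson and Trapp, 1975). Belabbas and Wolfe (2009, Proposition 4.3) interpret the diagonal of the Nyström residual as squared regression errors. Ridge leverage scores are due to Alaoui and Mahoney (2015). Cohen et al. (2017) set the ridge parameter from the spectral tail and exploit monotonicity of the scores when columns are added.

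The closest results on deterministic selection are those of Papailiopoulos et al. (2014) and McCurdy (2018), where the total discarded score already controls the error. The projection argument that turns a spectral approximation into a Nyström bound appears in Musco and Musco (2017). We bypass both the spectral approximation and the projection argument by comparing the scores of $C$ with those of its own residual. The only tool for this is the classical operator monotonicity of $x/(x+\lambda)$ (Bhatia, 1997, Chapter V), whose short proof we include. Table 1 compares the two routes.

**Table 1: Ingredients of the two proofs.**

| Step | Lin et al. (2025) | This paper |
|---|---|---|
| Optimal refit | Matrix square root and gradient | Ordinary least squares |
| Nyström bound | Factor out $C^{-1/2}$ | One coordinate of a vector equals 1 |
| Score bound | McCurdy's theorem, projection, reordering, norm conversion | Sum the diagonal of one matrix inequality |
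| Dimension factor | $d^2$ | $d-k$ |

### 2.2 Transformer Architecture

Let $X_1,\dots,X_N\in\mathbb R^{T\times d_h}$ be the calibration inputs. The *Type-I* (MLP) module maps $X$ to $\sigma(XW_U)W_D$, where $W_D\in\mathbb R^{d\times d_h}$. Our $d$ is the intermediate dimension $d_{\rm int}$ of Lin et al. The *Type-II* (key-query) module of a head of dimension $p\le d_h$ maps $X$ to $\sigma(XW_Q)\sigma(XW_K)^\top$, where $\sigma$ now denotes the positional embedding.

A *selection matrix* $S$ has $k$ columns, each with exactly one nonzero entry. The indices of its zero rows form the *discarded set* $J$. As in Assumption 1 of Lin et al., we assume throughout that

$$
\sigma(XWS)=\sigma(XW)S .
$$

For a gated MLP, $WS$ means that the same columns are selected from the gate matrix and the up matrix.

### 2.3 Low-Rank Matrix Approximation

For a positive semidefinite matrix $M$ and a product $M_1M_2$, the Nyström and CR errors associated with $S$ are

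$$
\mathcal E_{\rm Nys}(M)=\|M-MS(S^\top MS)^\dagger S^\top M\|_F,\qquad
\mathcal E_{\rm CR}(M_1M_2)=\|M_1(I-SS^\top)M_2\|_F .
$$

We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values, and $M\preceq M'$ when $M'-M$ is positive semidefinite.

## 3 The Diagonal Argument

We state the objective and then the guarantees, numbered as in Lin et al. The proofs are in Appendix A.

### 3.1 Modular Reconstruction Objective

Stack the activations $\sigma(X_iW_U)$ vertically into a matrix $A$, and set

$$
C=A^\top A,\qquad R=C-CS(S^\top CS)^\dagger S^\top C .
$$

Thus $\mathcal E_{\rm Nys}(C)=\|R\|_F$. Type-I compression replaces $(W_U,W_D)$ by $(W_US,Z)$, with error

$$
V_{\rm I}=\min_{Z\in\mathbb R^{k\times d_h}}\sum_{i=1}^N\|\sigma(X_iW_U)W_D-\sigma(X_iW_US)Z\|_F^2
=\min_Z\|A(W_D-SZ)\|_F^2. \tag{1}
$$

Bounds containing $C^{-1}$ presuppose that $C$ is invertible. All other claims hold for singular $C$ as well.

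For Type II, put $Q_i=\sigma(X_iW_Q)$ and $K_i=\sigma(X_iW_K)$, with correlations $C_Q=\sum_iQ_i^\top Q_i$ and $C_K=\sum_iK_i^\top K_i$. Replacing $(W_Q,W_K)$ by $(W_QS,W_KS)$ incurs the error

$$
V_{\rm II}=\sum_{i=1}^N\|Q_i(I-SS^\top)K_i^\top\|_F^2. \tag{2}
$$

### 3.2 Guarantees

**Type-I compression.** The main theorem applies to an arbitrary choice of neurons.

**Theorem 1 (MLP compression by Nyström approximation).** *For every selection matrix $S$, the minimum in (1) is attained at $Z=(S^\top CS)^\dagger S^\top CW_D$, and*

$$
V_{\rm I}\;\le\;\|W_D\|_2^2\,\|C^{-1}\|_2\sum_{j=1}^dR_{jj}^2\;\le\;\|W_D\|_2^2\,\|C^{-1}\|_2\,\mathcal E_{\rm Nys}^2(C). \tag{3}
$$

*In addition, $V_{\rm I}\le\|W_D\|_2^2\,\mathcal E^2_{\rm Nys}(C^{1/2})$.*

The outer bound in (3) is the one in the main text of Lin et al. The additional bound is the one stated in their appendix.

Their Algorithm 1 fixes $\lambda>0$ and keeps the $k$ neurons with the largest scores

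$$
s_j=[C(C+\lambda I)^{-1}]_{jj}.
$$

The next result covers this rule, and any other selection with a small discarded total. Let $\lambda_k=\frac1k\sum_{i>k}\sigma_i(C)$.

**Proposition 1 (MLP compression error).** *Let $\lambda>0$ and suppose $\sum_{j\in J}s_j\le\varepsilon<1$. Then*

$$
V_{\rm I}\le\|W_D\|_2^2\,\frac{\lambda\varepsilon}{1-\varepsilon}. \tag{4}
$$

*If moreover $\lambda\le\lambda_k$, then*

$$
V_{\rm I}\le\|W_D\|_2^2\,\|C^{-1}\|_2\,\frac{\varepsilon^2\,(d-k)}{k^2(1-\varepsilon)^2}\sum_{i>k}\sigma_i^2(C). \tag{5}
$$

Lin et al. state (5) with $d^2$ in place of $d-k$. Their statement does not restrict $\lambda$ or bound $\varepsilon$ above. Their proof, however, takes $\lambda=\lambda_k$, the value fixed in McCurdy's theorem, and needs $\varepsilon<1$ to divide a matrix inequality by $1-\varepsilon$. Section 4.2 shows that neither restriction can simply be dropped.

**Type-II compression.** The key-query bounds are independent of the preceding results.

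**Theorem 2 (Key-query compression by CR approximation).** *For every selection matrix $S$, we have $V_{\rm II}\le\mathcal E_{\rm CR}^2(C_K^{1/2}C_Q^{1/2})$.*

**Proposition 2 (Key-query compression error).** *Let the columns of $S$ be the $k$ coordinate vectors $e_j$ with the largest values of $u_j=\|C_K^{1/2}e_j\|\,\|C_Q^{1/2}e_j\|$. Then*

$$
V_{\rm II}\le(1-k/p)^2\,\operatorname{Tr}C_K\,\operatorname{Tr}C_Q .
$$

Since $p\le d_h$, this implies the original bound, whose factor is $(1-k/d_h)^2$.

## 4 Examples

Take $W_D=I$, so that $V_{\rm I}=\operatorname{Tr}R$ by (7) below. Any positive definite $C$ arises from the identity activation with $N=1$, $W_U=I$ and $X_1=C^{1/2}$.

### 4.1 Tightness

Let $C$ be diagonal, and discard only the neuron $j$ with the lowest score. Then $V_{\rm I}=C_{jj}$ and $s_j=C_{jj}/(C_{jj}+\lambda)$. With $\varepsilon=s_j$, the bound (4) is an equality for every $\lambda>0$.

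### 4.2 Ablation of the Hypotheses

Let $d=4$, $k=2$, $m\ge3$, and

$$
C=\begin{pmatrix}7&0&0&0\\0&7&0&0\\0&0&m+1&m\\0&0&m&m+1\end{pmatrix}.
$$

The eigenvalues are $2m+1,7,7,1$, so $\|C^{-1}\|_2=1$ and $\lambda_k=4$. The original bound, with the factor $d^2$, reads $V_{\rm I}\le200\,\varepsilon^2/(1-\varepsilon)^2$. Let $\varepsilon$ be exactly the discarded total.

**Allowing $\varepsilon>1$.** At $\lambda=4$ we have $s_1=s_2=\frac7{11}$ and

$$
s_3=s_4=\frac12\left(\frac{2m+1}{2m+5}+\frac15\right)<\frac35<\frac7{11}.
$$

The algorithm discards neurons 3 and 4, so $V_{\rm I}=2m+2$. As $m\to\infty$, we have $\varepsilon\to6/5$ and the claimed bound tends to $7200$. It therefore fails for large $m$.

**Allowing arbitrary $\lambda$.** Fix $m$ and let $\lambda\to\infty$. All scores tend to zero, and so does the claimed bound. But $V_{\rm I}\ge2$, because each discarded neuron has $R_{jj}\ge1$ by (8) below.

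## 5 Conclusion

The MLP guarantee of MoDeGPT follows from a lower and an upper bound on the diagonal of the Nyström residual. Working with these entries removes the sampling theorem from the proof and improves the final estimate by a factor of $d^2/(d-k)$. It also shows that the factor $\|C^{-1}\|_2$ enters only when the entries $R_{jj}$ are replaced by their squares. The trace bound (4) does not need it.

# Supplementary Material

## A Proofs

We start from ordinary least squares. The orthogonal projector onto the column space of $AS$ is $P=AS(S^\top CS)^\dagger S^\top A^\top$, and $R=A^\top(I-P)A$. Hence, for every $x\in\mathbb R^d$,

$$
x^\top Rx=\min_{z\in\mathbb R^k}\|A(x-Sz)\|^2,\qquad\text{attained at } z=(S^\top CS)^\dagger S^\top Cx. \tag{6}
$$

In particular, $0\preceq R\preceq C$ (take $z=0$), and $R_{jj}=0$ for $j\notin J$ (take $x=Sz=e_j$).

### A.1 Proof of Theorem 1 and Proposition 1: MLP Compression

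**Proof of Theorem 1.** Apply (6) to each column of $W_D$. This gives the stated minimizer and

$$
V_{\rm I}=\operatorname{Tr}(W_D^\top RW_D)\le\|W_D\|_2^2\,\operatorname{Tr}R. \tag{7}
$$

If $j\in J$, then $e_j-Sz$ has $j$-th coordinate 1 for every $z$, so its length is at least 1. By (6),

$$
R_{jj}\ge\sigma_d(C)=1/\|C^{-1}\|_2\qquad(j\in J). \tag{8}
$$

The other diagonal entries vanish, so $R_{jj}\le\|C^{-1}\|_2R_{jj}^2$ for all $j$. Summing and substituting in (7) proves (3), since $\sum_jR_{jj}^2\le\|R\|_F^2$.

For the additional bound, the $j$-th column of the Nyström residual of $C^{1/2}$ has the form $C^{1/2}(e_j-Sz)$. Its squared length is $\|A(e_j-Sz)\|^2\ge R_{jj}$ by (6). Sum over $j$ and use (7). ∎

**Proof of Proposition 1.** Inversion reverses the order of positive definite matrices, because $u^\top M^{-1}u=\max_v(2u^\top v-v^\top Mv)$. Put $t=\operatorname{Tr}R$. Then

$$
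\frac{R}{t+\lambda}\;\overset{(a)}{\preceq}\;I-\lambda(R+\lambda I)^{-1}\;\overset{(b)}{\preceq}\;I-\lambda(C+\lambda I)^{-1}\;=\;C(C+\lambda I)^{-1}.
$$

Here (a) is the inequality $\rho/(t+\lambda)\le\rho/(\rho+\lambda)$ for each eigenvalue $\rho\in[0,t]$ of $R$, and (b) follows from $R\preceq C$. Summing the diagonal entries indexed by $J$ gives

$$
\frac t{t+\lambda}\le\sum_{j\in J}s_j\le\varepsilon,\qquad\text{so}\qquad t\le\frac{\lambda\varepsilon}{1-\varepsilon}.
$$

Together with (7), this proves (4). To obtain (5), insert $\sum_jR_{jj}^2\le t^2\le\lambda^2\varepsilon^2/(1-\varepsilon)^2$ in (3), and use Cauchy–Schwarz in the form

$$
\lambda^2\le\lambda_k^2\le\frac{d-k}{k^2}\sum_{i>k}\sigma_i^2(C).\qquad∎
$$

### A.2 Proof of Theorem 2 and Proposition 2: Key-Query Compression

**Proof of Theorem 2.** Let $\Delta=I-SS^\top$, and stack the $Q_i$ and the $K_i$ vertically into $Q$ and $K$. The matrices in (2) are the diagonal blocks of $Q\Delta K^\top$. Therefore

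$$
V_{\rm II}\le\|Q\Delta K^\top\|_F^2=\operatorname{Tr}(\Delta C_Q\Delta C_K)=\|C_K^{1/2}\Delta C_Q^{1/2}\|_F^2.\qquad∎
$$

**Proof of Proposition 2.** Here $\Delta=\sum_{j\in J}e_je_j^\top$, so

$$
\|C_K^{1/2}\Delta C_Q^{1/2}\|_F\overset{(a)}{\le}\sum_{j\in J}u_j\overset{(b)}{\le}\frac{p-k}p\sum_{j=1}^pu_j\overset{(c)}{\le}\frac{p-k}p\sqrt{\operatorname{Tr}C_K\,\operatorname{Tr}C_Q}.
$$

Step (a) is the triangle inequality, (b) holds because $J$ indexes the $p-k$ smallest $u_j$, and (c) is Cauchy–Schwarz. Square and apply Theorem 2. ∎

**Remark.** The original proof of Theorem 2 passes through $\operatorname{Tr}(\Delta C_Q\Delta C_K)\le\operatorname{Tr}(C_K\Delta C_Q)$. This reads $1\le0$ when $\Delta=\operatorname{diag}(1,0)$, $Q=(1,\,1)$ and $K=(1,\,-1)$. The original proof of Proposition 2 applies Cauchy–Schwarz before averaging, although the selection rule orders only the products $u_j$ and not their factors. The proofs above use neither step.

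## B Limitations

**Scope.** The original proof of Theorem 1, taken alone, is already short. There our gain is a more elementary argument with a stronger conclusion, and most of the saving in length is in Proposition 1. We do not revisit the value-output or sparsity-allocation results of Lin et al., which are independent of the MLP guarantee.

**Strength of the hypothesis.** A discarded total below 1 is a demanding condition, both here and in the original. Since $PA$ has rank at most $k$, the Eckart–Young theorem gives $t=\|A-PA\|_F^2\ge k\lambda_k$. At $\lambda=\lambda_k$, the inequality $t/(t+\lambda)\le\varepsilon$ then forces $\varepsilon\ge k/(k+1)$. The bound (4) is more flexible, because its hypothesis always holds for sufficiently large $\lambda$.
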